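# Stagnation and convergence of Jacobi-Davidson with the restricted correction equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correction equation of the Jacobi-Davidson method can be restricted to the orthogonal complement of the whole search subspace. Genseberger and Sleijpen proved that, for exact solves and a Krylov starting subspace, this variant reproduces the standard method as long as the latter expands. We study other starting subspaces, with exact solves and without restarts.

From two starting vectors, and with the Ritz value closest to the eigenvalue selected, the variant can make virtually no progress until the search subspace almost fills the space, while the standard method finds the eigenvector in one step. This happens for normal matrices, and also for matrices on which the power method converges rapidly.

We also prove that such a failure is impossible close to a simple eigenpair, unless the eigenvalue is an interior point of the numerical range of the deflated matrix. Otherwise, as long as the selected Ritz values stay near the eigenvalue, convergence is at least linear after a delay at most proportional to the number of starting vectors. This covers interior eigenvalues of Hermitian matrices. For fixed conditioning the step count is of optimal order.

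**Keywords:** Eigenvalues and eigenvectors, Jacobi-Davidson method, stagnation, numerical range

**AMS subject classification:** 65F15, 15A60

## 1 Introduction

The Jacobi-Davidson method [7] approximates a solution of the $n$-dimensional eigenvalue problem

$$Ax=\lambda x \tag{1}$$

from a growing search subspace $\mathcal V_m$ of dimension $m$. In each step it selects a Ritz pair $(\theta_m,u_m)$ with $\|u_m\|=1$ and residual $r_m\equiv Au_m-\theta_mu_m\perp\mathcal V_m$. It then expands $\mathcal V_m$ with a solution of

$$(I-u_mu_m^*)(A-\theta_mI)t=-r_m,\qquad t\perp u_m. \tag{2}$$

Genseberger and Sleijpen [2] examined the alternative

$$Q_m(A-\theta_mI)t=-r_m,\qquad t\perp\mathcal V_m, \tag{3}$$

where $Q_m$ is the orthogonal projector onto $\mathcal V_m^\perp$. As in [2], the methods based on (2) and (3) are called JD and JDV, and they are called *exact* if all computations are exact.

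The main result of [2] is that exact JDV, started with a Krylov subspace, produces the same subspaces as exact JD for as long as JD expands. Moreover, JDV can expand where JD does not. For other starting subspaces the experiments in [2] show slower convergence, which appears to be linear. This raises the question of how much of the equivalence survives. Does exact JDV at least converge from a good starting subspace, at a speed that depends on the conditioning of the eigenpair but not on $n$?

Wu and Pang [8] characterized the solvability of (3). They also confirmed that (3) prevents stagnation, in the sense that the search subspace keeps growing. Huang [5] recently analysed an intermediate equation for Hermitian matrices, in which only accurate Ritz vectors are projected out, and attributed the inefficiency of (3) to the residuals of the other Ritz vectors. We know of no convergence theorem for JDV from a non-Krylov start at interior or non-Hermitian eigenvalues, and of no example in which it keeps expanding without converging.

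We will see that the answer is negative in general. With two starting vectors, exact JDV may return the same Ritz pair in $n-3$ consecutive steps for a normal matrix. Meanwhile the angles between $x$ and the search subspaces can follow any strictly decreasing curve. The Ritz values are simple and all correction equations have unique solutions. A similar failure occurs for a strongly dominant eigenvalue. There, one starting vector and one slightly inaccurate solve are enough to cause it.

These constructions are in the spirit of the prescribed convergence curves for GMRES [4] and for Arnoldi's method [1]. Those results concern methods that only multiply by $A$. Here a shifted system is solved exactly in every step, and the standard system would deliver $x$ at once.

The answer is positive if $\lambda$ is not an interior point of the numerical range of $A$ compressed to $x^\perp$, provided that the start is accurate and the selected Ritz values are close to $\lambda$. This result needs no bound on the conditioning of (3). It also needs no separation of $\theta_m$ from the other Ritz values, which is the usual assumption for the convergence of Ritz vectors [6].

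Notation and two lemmas are collected in §2. The examples of stagnation follow in §3, and the convergence theorem is proved in §4. In §5 we show that its step count cannot be improved in order.

## 2 The framework

### 2.1 Notation

Throughout, $\lambda$ is a simple eigenvalue with unit eigenvector $x$, and $\|\cdot\|$ is the Euclidean norm or the spectral norm. Let $\Pi\equiv I-xx^*$, and let $C$ be the restriction of $\Pi A$ to $x^\perp$. We put

$$\mathrm{sep}\equiv\|(C-\lambda I)^{-1}\|^{-1},\qquad \kappa\equiv\frac{\|A-\lambda I\|}{\mathrm{sep}}\ge1,\qquad s_m\equiv\|Q_mx\|=\sin\angle(x,\mathcal V_m).$$

A lower bound for $s_m$ limits the accuracy of every vector in $\mathcal V_m$, however it is extracted.

The process starts with a subspace $\mathcal V_d$ and is not restarted. The number

$$p\equiv\dim(Q_dA\mathcal V_d)\le d$$

is at most 1 for a Krylov subspace. In all examples the Ritz value closest to $\lambda$ is selected. We call a step of JDV *regular* if $\theta_m$ is a simple Ritz value, $r_m\ne0$, and (3) has a unique solution. Finally, $\mathcal E_m\equiv\mathrm{span}(e_1,\dots,e_m)$.

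### 2.2 Steps with an exact shift

In most of our examples $\theta_m=\lambda$. For JD this is the ideal situation.

LEMMA 1 *If $\theta_m=\lambda$ and $u_m$ is orthogonal neither to $x$ nor to the left eigenvector, then (2) has a unique solution $t$, and $u_m+t$ is a multiple of $x$.*

*Proof.* Equation (2) says that $(A-\lambda I)(u_m+t)=\beta u_m$ for some $\beta$. Multiplication by the left eigenvector gives $\beta=0$. Hence $t=x/(u_m^*x)-u_m$. □

For JDV with two starting vectors, the search subspaces can be dictated by the lower triangular part of the matrix alone.

LEMMA 2 *Let $F=(f_{ij})\equiv\lambda I-A$ have a zero first row, and let $F'\equiv(f_{ij})_{i,j\ge2}$. Assume that all leading and trailing principal submatrices of $F'$ are non-singular and that $x\notin\mathcal E_{n-2}$. Let $\mathcal Y$ be the span of the first two columns of $F$. Suppose that for $m=2,\dots,n-2$,*

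(a) *some vector in $\mathcal Y$ has a non-zero $m$th entry,*

(b) *some $y^{(m)}\in\mathcal Y$ has $m$th entry zero and $i$th entry $f_{i,m+1}$ for all $i>m$.*

*Then exact JDV started with $\mathcal E_2$ makes $n-3$ regular steps with $\theta_m=\lambda$, and $\mathcal V_m=\mathcal E_m$ for $m\le n-1$.*

*Proof.* Let $\mathcal V_m=\mathcal E_m$ with $m\le n-2$. By the assumptions on $F'$, $\lambda$ is a simple Ritz value and (3) has a unique solution. The residual $r_m=-Fu_m$ is non-zero because $x\notin\mathcal E_m$.

In the rows $i\ge m$, each of the first $m$ columns of $F$ agrees with a vector in $\mathcal Y$. Hence $r_m$ agrees in these rows with some $y\in\mathcal Y$. The $m$th entry of $y$ vanishes since $r_m\perp e_m$. By (a), the vectors in $\mathcal Y$ with this property form a space of dimension at most one. It is spanned by $y^{(m)}$, which is non-zero because the trailing submatrices are non-singular. So $r_m$ is a multiple of $Q_mFe_{m+1}$, and the solution of (3) is a multiple of $e_{m+1}$. □

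## 3 Two examples of stagnation

### 3.1 A normal matrix

In the first example the eigenpair is perfectly conditioned.

THEOREM 1 *Let $n\ge4$ and $1>\sigma_1>\sigma_2>\dots>\sigma_{n-2}>0$. There is a real normal matrix $A$ of order $n$, with simple eigenvalue $\lambda=0$ and all other eigenvalues on the unit circle (so $\kappa=1$), for which the start $\mathcal V_2=\mathcal E_2$ has the following properties.*

(a) *Exact JD finds $x$ in one step.*

(b) *The steps $m=2,\dots,n-2$ of exact JDV are regular, and*

$$\theta_m=0,\qquad u_m=e_1,\qquad r_m=\sigma_1e_n,\qquad s_m=\sigma_m .$$

*Proof.* Put $\sigma_0\equiv1$, $\sigma_{n-1}\equiv0$, $\xi_j\equiv(\sigma_{j-1}^2-\sigma_j^2)^{1/2}>0$ and $x\equiv(\xi_1,\dots,\xi_{n-1},0)^T$. We construct two real orthonormal bases of $x^\perp$.

Since $\xi_2\ne0$, the vectors $\Pi e_1,\Pi e_3,\Pi e_4,\dots,\Pi e_n$ are independent. Gram-Schmidt, in this order, turns them into $y_2,y_3,\dots,y_n$. In particular $y_2=\Pi e_1/\sigma_1$. For $j\ge3$ we have $y_j^Te_j\ne0$, and $y_k^Te_j=0$ if $k>j$. Moreover,

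$$y_j^Te_2\ne0\qquad(3\le j\le n-1). \tag{4}$$

Indeed, $y_j$ lies in $\mathrm{span}(x,e_1,e_3,\dots,e_j)$ and is orthogonal to $e_1,e_3,\dots,e_{j-1}$. If (4) failed, then $y_j=\pm e_j$, which is not orthogonal to $x$.

For $j=2,\dots,n$ the space $\mathcal F_j\equiv x^\perp\cap(\mathcal E_{j-1}+\mathrm{span}(e_n))$ has dimension $j-1$. Let $q_2\equiv e_n$. For $j\ge3$ let $q_j$ be a unit vector in $\mathcal F_j$ orthogonal to $\mathcal F_{j-1}$. Then $q_j\in\mathcal E_{j-1}$ and $e_{j-1}^Tq_j\ne0$ for $j\geq3$.

With $\epsilon_2=1$ and signs $\epsilon_3,\dots,\epsilon_n$ still to be chosen, define

$$A\equiv\sum_{k=2}^n\epsilon_kq_ky_k^T .$$

Then $Ax=0$ and $A^TA=AA^T=\Pi$, so $A$ is normal with the required spectrum. Also $Ae_1=\sigma_1e_n$, and the entries in the columns $j\ge3$ satisfy

$$a_{j-1,j}\ne0,\qquad a_{ij}=0\quad(j\le i\le n-1),\qquad a_{nj}=-\xi_1\xi_j/\sigma_1\quad(j\le n-1). \tag{5}$$

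For $2\le m\le n-2$ we have

$$a_{m2}=\sum_{k=m+1}^n\epsilon_k(e_m^Tq_k)(y_k^Te_2).$$

By (4), the term with $k=m+1$ is non-zero. Choosing the signs in the order $\epsilon_n,\epsilon_{n-1},\dots,\epsilon_3$, we can therefore make all these entries non-zero.

Now let $\mathcal V_m=\mathcal E_m$ with $2\le m\le n-2$. Then $s_m=\sigma_m$, and $(0,e_1)$ is a Ritz pair with residual $\sigma_1e_n$. The other Ritz values are the eigenvalues of $(a_{ij})_{2\le i,j\le m}$. By (5) this matrix has determinant $\pm a_{m2}\prod_{j=3}^ma_{j-1,j}\ne0$. So the Ritz value $0$ is simple.

The matrix of (3) is $(a_{ij})_{i,j>m}$. When its last row is moved to the top it becomes upper triangular, with non-zero diagonal entries $a_{n,m+1},a_{m+1,m+2},\dots,a_{n-1,n}$. So (3) has a unique solution. As $Q_mAe_{m+1}=a_{n,m+1}e_n$, this solution is a multiple of $e_{m+1}$. Induction gives (b), and Lemma 1 gives (a). □

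Started with $e_1$ alone, JDV would also find $x$ in one step. The extra starting vector raises this to $n-3$ steps. If the $\sigma_m$ are nearly equal, the first $n-4$ of them contribute almost nothing. Since the steps are regular, they depend continuously on $A$ and $\mathcal V_2$. The lack of progress therefore persists under sufficiently small perturbations, and does not depend on the equality $\theta_m=\lambda$.

Note that the larger projection can spoil the conditioning. The operator in (2) has its singular values in $[1-\sigma_1^2,1]$. The operator in (3) maps $e_{m+1}$ to a vector of length $\xi_1\xi_{m+1}/\sigma_1$.

### 3.2 A dominant eigenvalue

One might hope that stagnation is excluded if $\lambda$ lies far outside the rest of the spectrum. This is not the case.

THEOREM 2 *For each $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. For every even $n\ge6$ and every $\eta\in(0,1)$ there is a real matrix $A$ of order $n$ with simple eigenvalue $\lambda=1$ such that:*

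(a) *$\kappa\le c_\gamma$, the spectral projector $P$ of $\lambda$ has norm at most 2, and $\|A^j-P\|\le c_\gamma\gamma^j$ for all $j\ge0$.*

(b) *For $\mathcal V_2=\mathcal E_2$ we have $0<s_2\le\eta$. Exact JD finds $x$ in one step. Exact JDV makes $n-3$ regular steps, after which $s_{n-1}\ge(1-\eta)s_2$.*

(c) *$\mathcal V_2$ arises from a single starting vector by solving its correction equation with a relative residual of at most $\eta$.*

*Proof.* We first construct a limiting matrix, and then perturb it so that Lemma 2 applies.

Let $n=2k+2$ and $\omega\equiv\gamma^2/60$. Let $\Sigma$ be the lower triangular matrix of order $k$ with entries $\omega^{i-j}$. Write vectors in $\mathbb R^{2k}$ as $(h_1,g_1,\dots,h_k,g_k)$, and put $w_i\equiv(h_{i+1}-g_i)/(2\omega)$, with $h_{k+1}\equiv0$. The change of coordinates $(h,g)\mapsto(h,w)$ has a condition number bounded in terms of $\omega$ only. Let $B$ be the operator that acts in the new coordinates as

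$$(h,w)\mapsto(2\Sigma h-w,\ \Sigma h).$$

In these coordinates $I-B=J_0+J_1$, where

$$J_0=\begin{pmatrix}-I&I\\-I&I\end{pmatrix},\qquad J_1=-\begin{pmatrix}2(\Sigma-I)&0\\\Sigma-I&0\end{pmatrix}.$$

Since $J_0^2=0$, $\|J_0\|=2$ and $\|J_1\|\le3\omega$, we have $\|(J_0+J_1)^2\|\le15\omega=(\gamma/2)^2$. In the original coordinates the matrix $F_0'\equiv B\oplus1$ therefore satisfies

$$\|(I-F_0')^j\|\le c_1(\gamma/2)^j\qquad(j\ge0), \tag{6}$$

with $c_1$ depending only on $\gamma$.

The image $(h',g')$ of $(h,g)$ under $B$ is given by

$$h_i'=2(\Sigma h)_i-w_i,\qquad g_i'=2h_{i+1}-w_{i+1}\quad(i<k),\qquad g_k'=-2\omega(\Sigma h)_k .$$

Number the rows and columns of $F_0'$ by $2,\dots,n$, so that $h_i$ has index $2i$ and $g_i$ has index $2i+1$. Only the terms with $\Sigma$ contribute on or below the diagonal. Column 2 is the vector $a$ with entries $a_{2i}=2\omega^{i-1}$ for $1\le i\le k$, $a_{n-1}=-2\omega^k$, and zeros elsewhere. On and below the diagonal, the columns $4,6,\dots,n-2$ agree with multiples of $a$, and the columns $3,5,\dots,n-1$ vanish.

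Let $\beta>0$ be small and $b=(b_2,\dots,b_n)^T\equiv(\beta,\dots,\beta,1)^T$. For each even $m\le n-2$, replace the entries of column $m+1$ on and below the diagonal by those of $\beta(a_mb-b_ma)$. The new diagonal entry is $\beta^2(a_m-a_{m+1})>0$. Now all diagonal entries are non-zero, so every principal minor is a non-trivial polynomial in the strictly upper triangular entries. We change those entries by at most $\beta$ so that all principal minors are non-zero, and call the result $F'$. For $\varepsilon>0$ put

$$F\equiv\begin{pmatrix}0&0\\\varepsilon b&F'\end{pmatrix},\qquad A\equiv I-F,\qquad \tilde x\equiv\begin{pmatrix}1\\-\varepsilon F'^{-1}b\end{pmatrix}.$$

Then $x=\tilde x/\|\tilde x\|$, the left eigenvector is $e_1$, and $P=\tilde xe_1^T$.

As $\beta\to0$, $F'$ tends to $F_0'$ and $F'^{-1}b$ tends to the last coordinate vector. Fix $\beta$ such that $\|F'-F_0'\|\le\gamma/(2c_1)$ and the last entry of $F'^{-1}b$ is at least $(1-\eta)\|F'^{-1}b\|$. From now on $\varepsilon$ is sufficiently small. In particular, $\varepsilon\|F'^{-1}b\|\le\eta$.

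"(a)": By (6), the norm $\sup_j(\gamma/2)^{-j}\|(I-F_0')^jy\|$ lies between $\|y\|$ and $c_1\|y\|$. In this norm $I-F'$ is bounded by $\gamma$. Hence $\|(I-F')^j\|\le c_1\gamma^j$ and $\|F'^{-1}\|\le c_1/(1-\gamma)$. The bound on the powers follows from

$$A^j-P=\begin{pmatrix}0&0\\\varepsilon(I-F')^jF'^{-1}b&(I-F')^j\end{pmatrix}.$$

For $y\perp x$, both $Fy$ and $y-y_1\tilde x$ have first entry zero. Therefore

$$\|\Pi Fy\|\ge x_1\|Fy\|=x_1\|F(y-y_1\tilde x)\|\ge x_1\|y\|/\|F'^{-1}\|.$$

Since $x_1\ge1/2$, this bounds $\kappa$ in terms of $\gamma$.

"(b)": Apart from the zero first entry, $\mathcal Y=\mathrm{span}(a,b)$, and $b$ has no zero entries. Condition (b) of Lemma 2 holds with a multiple of $a$ for odd $m$, and with $\beta(a_mb-b_ma)$ for even $m$. So $\mathcal V_{n-1}=\mathcal E_{n-1}$, and $s_{n-1}\ge(1-\eta)s_2$ by the choice of $\beta$. Both $u_2$ and $x$ tend to $e_1$ as $\varepsilon\to0$, so Lemma 1 applies to JD.

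"(c)": Take $\varphi\equiv\varepsilon^{1/3}$, $u_1\equiv e_1\cos\varphi+e_2\sin\varphi$ and $t\equiv e_1/\cos\varphi-u_1$. Then $t\perp u_1$ and $\mathrm{span}(u_1,t)=\mathcal E_2$. We have $1-\theta_1=O(\varphi^2)$ and, since $f_{22}=2$, $\|r_1\|\ge2\varphi-O(\varphi^2)$. The residual of $t$ in the correction equation is

$$(I-u_1u_1^T)\big((1-\theta_1)e_1-Fe_1\big)/\cos\varphi=O(\varphi^3).$$

So the relative residual is $O(\varphi^2)$. □

In the limit $\beta=0$ two degeneracies alternate. For even $m$ the operator in (3) is singular, and for odd $m$ a second Ritz value equals $\lambda$.

Part (c) shows that the equivalence of JD and JDV for one starting vector [2, Cor. 3] is not robust. If only the first equation is solved inexactly, to any prescribed tolerance, JD may finish in the next step while JDV gains almost nothing before dimension $n$.

## 4 Convergence

We now show that the numerical range $W(C)$ is responsible for these failures. In this section a *step* of exact JDV consists of the selection of any Ritz pair with $r_m\ne0$ and the expansion with any solution $t_m$ of (3). It need not be regular.

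THEOREM 3 *There are absolute constants $c_0$ and $k_0$ such that the following holds with $K\equiv c_0\kappa^{k_0}$. Assume that $\lambda$ is not an interior point of $W(C)\subset\mathbb C$ and that $s_d\le1/K$. Let $\ell$ be a positive integer. Suppose that exact JDV makes*

$$N\ge K(p+\ell)$$

*steps, in each of which $|\theta_m-\lambda|\le\mathrm{sep}/K$. Then, for some $m$ with $d\le m<d+N$,*

$$s_m\le2^{-\ell}s_d\qquad\text{and}\qquad\|r_m\|\le2^{-\ell}s_d\,\mathrm{sep}.$$

In the proof we attach a vector $z_m$ to each step. The correction equation forces $z_m$ to be close to a multiple of $Q_mx$. The assumption on $W(C)$ prevents most of the $z_m$ from being small. Finally, not many large $z_m$ can point in one direction, so $Q_mx$ has to change.

We write $a\lesssim b$ if $a\le c'\kappa^{k'}b$ with absolute constants $c'$ and $k'$. The lower triangular part of a square matrix $X$, diagonal included, is denoted by $L(X)$. The Schatten norm $\|X\|_q$ is the $q$-norm of the singular values. Clearly $\|L(X)\|_2\le\|X\|_2$. By Macaev's theorem on triangular truncation [3, Ch. III, §6], there is a constant $c$, independent of the order of $X$, such that

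$$\|L(X)\|_q\le c\|X\|_q\qquad\text{for }q=4\text{ and }q=4/3. \tag{7}$$

### 4.1 An inequality for accretive matrices

A matrix $G$ is *accretive* if $G+G^*$ is positive semi-definite. For matrices of order $N$ we put

$$|X|_q\equiv N^{-1/q}\|X\|_q,\qquad D(X)\equiv|\det X|^{1/N}.$$

The norms $|\cdot|_q$ increase with $q$ and obey Hölder's inequality. The function $D$ is multiplicative, and $D(X)\le|X|_1$.

LEMMA 3 *If $G$ is accretive, $\|G^{-1}\|\le1$ and $\|G\|\le\kappa$, then $1\lesssim|L(G^{-1}L(G))|_2$.*

For a cyclic shift with ones on the superdiagonal this norm is $N^{-1/2}$, so accretivity cannot be omitted.

*Proof.* Put $T\equiv L(G)$, $X\equiv G^{-1}T$, $Z\equiv L(X)$, $U\equiv X-Z$, $R\equiv G+G^*$ and $\zeta\equiv|Z|_2$. Then $\zeta\le|X|_2\le|T|_2\le\kappa$. By (7), $|X|_4\le|T|_4\lesssim1$.

We first estimate

$$\Gamma\equiv X^*GX=X^*T=U^*T+Z^*T .$$

The matrix $U^*T$ is strictly lower triangular, and $\Gamma+\Gamma^*=X^*RX$ is positive semi-definite. Hence

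$$|X^*RX|_1=\tfrac2N\,\mathrm{Re}\,\mathrm{tr}(Z^*T)\le2\kappa\zeta. \tag{8}$$

Also $|X^*RX|_2\le2\kappa|X|_4^2\lesssim1$. Since $|\cdot|_{4/3}^2\le|\cdot|_1|\cdot|_2$, it follows that $|X^*RX|_{4/3}\lesssim\zeta^{1/2}$. Further, $|Z^*T|_{4/3}\le|Z|_2|T|_4\lesssim\zeta$. Applying (7) to the identity $U^*T=L(X^*RX-Z^*T-T^*Z)$, we find

$$|\Gamma|_1\le|\Gamma|_{4/3}\lesssim\zeta^{1/2}. \tag{9}$$

Next, let $Y\equiv G-T+T^*$. This matrix is upper triangular and has the same diagonal as $T^*$. It is accretive, because $Y+Y^*=R$. We have

$$(I-X)^*G(I-X)=Y-X^*R+\Gamma,$$

and $|X^*R|_2^2\le\|R\|\,|X^*RX|_1\lesssim\zeta$ by (8). Since $I-U=(I-X)+Z$, this gives

$$(I-U)^*G(I-U)=Y+\Delta\qquad\text{with}\quad|\Delta|_1\lesssim\zeta^{1/2}. \tag{10}$$

Take any $\mu>\max(|\Gamma|_1,|\Delta|_1)$. As $Y$ is accretive, $\|(Y+\mu I)^{-1}\|\le1/\mu$. As $\det(I-U)=1$, (10) yields

$$1\le D(G)=D(Y+\Delta)\le D(Y+\mu I)\,\big|I+(Y+\mu I)^{-1}(\Delta-\mu I)\big|_1\le3D(T+\mu I).$$

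On the other hand,

$$(T+\mu I)^*G^{-*}(T+\mu I)=\Gamma+\mu X^*+\mu G^{-*}T+\mu^2G^{-*}.$$

We apply $D$ on the left and $|\cdot|_1$ on the right, and obtain $1/(9\kappa)\le\mu(1+2\kappa+\mu)$. Thus $\mu\ge1/(36\kappa^2)$ for every admissible $\mu$. In view of (9) and (10), $1\lesssim\zeta$. □

### 4.2 A single step

The set $W(C)$ is convex, and a shift or a complex scaling of $A$ does not affect the search subspaces. In proving Th. 3 we may therefore assume that

$$\lambda=0,\qquad C\text{ is accretive},\qquad\mathrm{sep}=1,\qquad\|A\|=\kappa .$$

Then $S\equiv\Pi A+xx^*$ is the orthogonal direct sum of $C$ and 1. It is accretive, $\|S^{-1}\|\le1$ and $\|S\|\le\kappa$. The difference $S-A=x(x^*-x^*A)$ has rank one. Define

$$v_{m+1}\equiv t_m/\|t_m\|,\qquad z_m\equiv Q_mS^{-1}Q_mSv_{m+1}.$$

LEMMA 4 *If $s_m\le\delta$ and $|\theta_m|\le\delta$ with $\delta\le1/2$, then there is a scalar $\tau_m$ such that*

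$$\|z_m-\tau_mQ_mx\|\le9\kappa\delta\qquad\text{and}\qquad|\tau_m|\,\|r_m\|\le2\kappa. \tag{11}$$

*Proof.* We omit the index $m$. From $\Pi r=(C-\theta I)\Pi u$ we get $\|\Pi u\|\le2\|r\|$. Since $r=Qr$, we have $|x^*r|\le\delta\|r\|$. By (3), $\|r\|\le2\kappa\|t\|$. Therefore

$$\|S\Pi u-r\|=\|\theta\Pi u-xx^*r\|\le3\delta\|r\|\le6\kappa\delta\|t\|,$$

$$\|QSt+r\|=\|Q(S-A)t+\theta t\|\le3\kappa\delta\|t\|.$$

So $QSt+S\Pi u$ has norm at most $9\kappa\delta\|t\|$. Its image under $QS^{-1}$ is $\|t\|z-(x^*u)Qx$. Take $\tau\equiv x^*u/\|t\|$. □

### 4.3 Counting the steps

Complete $v_{d+1},\dots,v_{d+N}$ to an orthonormal basis $v_1,\dots,v_n$ whose first $d$ vectors span $\mathcal V_d$. We express all matrices in this basis. Then $Q_mSv_{m+1}$ is column $m+1$ of $L(S)$, and $z_m$ is column $m+1$ of $L(S^{-1}L(S))$.

LEMMA 5 *There are numbers $K_1\lesssim1$ and $\rho\in(0,1]$ with $1/\rho\lesssim1$, depending only on $\kappa$, such that the following holds. If $N\ge K_1p$, then $\|z_m\|\ge\rho$ for at least $\rho^2N/\kappa^2$ of the indices $m=d,\dots,d+N-1$.*

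*Proof.* By (3), $At_m\in A\mathcal V_m+\mathcal V_{m+1}$. Induction gives $A\mathcal V_m\subset\mathcal V_m+Q_dA\mathcal V_d$. Hence $\dim(Q_mS\mathcal V_m)\le k\equiv p+1$ for all $m\ge d$. Note that $p\ge1$, because $r_d\ne0$.

Partition $S=(S_{ij})$ and $M\equiv S^{-1}=(M_{ij})$, $i,j=0,1,2$, into blocks of sizes $d$, $N$ and $n-d-N$. Then $S_{21}$ has rank at most $k$. So has $M_{10}$, since $\dim(\mathcal V_d+M\mathcal V_d)=\dim(S\mathcal V_d+\mathcal V_d)$. Consequently

$$I-M_{11}S_{11}=M_{10}S_{01}+M_{12}S_{21}$$

has rank at most $2k$. On its kernel $\|y\|\le\|S_{11}y\|$, so $S_{11}$ has at most $2k$ singular values below 1. Let $E$ be the orthogonal projector onto the span of the corresponding right singular vectors, and put $G\equiv S_{11}+E$.

The matrix $G$ is accretive. For a unit vector $y$ with $\|Ey\|=\alpha$ we have both

$$\|Gy\|\ge\mathrm{Re}\,y^*Gy\ge\alpha^2\qquad\text{and}\qquad\|Gy\|\ge(1-\alpha^2)^{1/2}-\alpha.$$

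Hence $\|G^{-1}\|\le4$. Lemma 3, applied to $4G$ with $8\kappa$ in place of $\kappa$, gives $1\lesssim|L(G^{-1}L(G))|_2$.

The middle diagonal block of $L(ML(S))$ is $Z_{11}\equiv L(M_{11}L(S_{11})+M_{12}S_{21})$. Thus

$$Z_{11}-L(G^{-1}L(G))=L\big((M_{11}-G^{-1})L(S_{11})-G^{-1}L(E)+M_{12}S_{21}\big). \tag{12}$$

The matrix $M_{11}-G^{-1}=(M_{11}G-I)G^{-1}$ has rank at most $4k$ and norm at most 5. By Hölder's inequality and (7), the $|\cdot|_2$-norm of (12) is at most

$$5c\kappa(4k/N)^{1/4}+4(2k/N)^{1/2}+\kappa(k/N)^{1/2}.$$

We can therefore choose $K_1$ and $\rho$ as stated such that $|Z_{11}|_2\ge2\rho$ whenever $N\ge K_1p$. Then $\sum_m\|z_m\|^2\ge4\rho^2N$. Since $\|z_m\|\le\kappa$ for every $m$, the lemma follows. □

*Proof of Theorem 3.* Take $K\ge72\kappa/\rho$. Then Lemma 4 applies in every step with $9\kappa\delta=\rho/8$. Call $m$ *effective* if $\|z_m\|\ge\rho$. For effective $m$, (11) gives

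$$|\tau_m|s_m\ge7\rho/8\qquad\text{and}\qquad\|r_m\|\le3\kappa s_m/\rho. \tag{13}$$

Let $\nu$ be the smallest integer larger than $(4c\kappa/\rho)^4$. We claim that $s_{m_\nu}\le s_{m_1}/2$ for any effective indices $m_1<\dots<m_\nu$.

Suppose not, and put $f\equiv Q_{m_\nu}x/s_{m_\nu}$. Then $Q_{m_i}f=f$ and $f^*Q_{m_i}x=s_{m_\nu}>s_{m_i}/2$ for all $i$. By (11) and (13),

$$|f^*S^{-1}Q_{m_i}Sv_{m_i+1}|=|f^*z_{m_i}|\ge\tfrac7{16}\rho-\tfrac18\rho>\tfrac14\rho .$$

Let $E'$ be the coordinate projector onto the indices $m_i+1$. The vectors $Q_{m_i}Sv_{m_i+1}$ are columns of $L(SE')$. So (7) gives

$$\tfrac14\rho\,\nu^{1/2}\le\|f^*S^{-1}L(SE')\|\le\|L(SE')\|_4\le c\kappa\,\nu^{1/4}.$$

This contradicts the choice of $\nu$ and proves the claim.

Put $j\equiv\ell+\lceil\log_2(3\kappa/\rho)\rceil$. For suitable $c_0$ and $k_0$, the assumption $N\ge K(p+\ell)$ implies $N\ge K_1p$ and $\rho^2N/\kappa^2\ge j\nu$. By Lemma 5 there are then at least $j\nu$ effective indices. By the claim, the last one satisfies $s_m\le2^{-j}s_d$. Now (13) gives $\|r_m\|\le2^{-\ell}s_d$. □

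If (3) has no solution, its operator is singular on $\mathcal V_m^\perp$, and one can expand with a non-zero null vector $t_m$ instead. Then $At_m\in\mathcal V_{m+1}$, and (11) holds with $\tau_m=0$. So Th. 3 remains valid with this convention, under which the process can always be continued until $r_m=0$.

COROLLARY 1 *Let $\lambda$ be any simple eigenvalue of a Hermitian matrix, and let $s_d\le1/(2\kappa K)$. If the Ritz value closest to $\lambda$ is always selected, then exact JDV, with the above convention, reaches $\|r_m\|\le2^{-\ell}s_d\,\mathrm{sep}$ within $\lceil K(p+\ell)\rceil$ steps.*

*Proof.* The set $W(C)$ is real and has no interior points. The vector $x-Q_mx\in\mathcal V_m$ has norm at least $1/2$. The compression of $A-\lambda I$ to $\mathcal V_m$ is Hermitian and maps this vector to one of norm at most $\|A-\lambda I\|s_m$. Hence $|\theta_m-\lambda|\le2\kappa s_d\,\mathrm{sep}\le\mathrm{sep}/K$, and Th. 3 applies. □

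## 5 Sharpness of the step count

In Th. 1 and Th. 2 we have $p\le2$ and $\theta_m=\lambda$, while $\kappa$ is bounded independently of $n$ and $s_2$ is as small as we please. So the assumption on $W(C)$ in Th. 3 cannot be dropped, not even for normal matrices. Nor can it be replaced by the same assumption on the convex hull of the spectrum of $C$. We finally show that both terms in $K(p+\ell)$ are needed.

THEOREM 4 *Let $\eta\in(0,1)$.*

(a) *For every $d\ge2$ there are a real symmetric matrix of order $2d$, an interior eigenvalue with $\kappa\le3$, and a subspace $\mathcal V_d$ with $p=d$ and $0<s_d\le\eta$, for which exact JDV makes $d-1$ regular steps with $s_{2d-1}\ge(1-\eta)s_d$. One step of exact JD gives $s_{d+1}\le\eta s_d$.*

(b) *For every $n\ge4$ there are a real matrix of order $n$, an eigenvalue $\lambda\notin W(C)$ with $\kappa\le5$, and a subspace $\mathcal V_2$ with $0<s_2\le\eta$, for which exact JDV makes $n-3$ regular steps with $\theta_m=\lambda$, and $s_m\ge\frac12\,16^{2-m}s_2$ for $m\le n-1$.*

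*Proof.* "(a)": Let $k\equiv d-1$, and take an orthonormal basis $e,a_1,\dots,a_k,b_1,\dots,b_k,f$. Define

$$A_0e=0,\qquad A_0a_i=a_i+b_i,\qquad A_0b_i=a_i,\qquad A_0f=f .$$

Fix $\beta>0$ with $(1+k\beta^2)^{-1/2}>1-\eta$, and put $w\equiv f+\beta\sum_ib_i$. Let $A_1$ be the symmetric matrix with

$$A_1e=w,\qquad b_i^TA_1b_j=\beta\min(i,j),\qquad f^TA_1b_j=j,$$

and with zeros in all positions not determined by these relations. Put

$$A\equiv A_0+\varepsilon A_1+\sum_{j=1}^k\vartheta_jb_jb_j^T,\qquad\mathcal U_j\equiv\mathrm{span}(e,a_1,\dots,a_k,b_1,\dots,b_{j-1}),$$

where $\vartheta_j$ is the Ritz value of $A$ on $\mathcal U_j$ closest to 0. It depends only on $\varepsilon$ and $\vartheta_1,\dots,\vartheta_{j-1}$, so the definition is not circular. We start with $\mathcal V_d=\mathcal U_1$, for which $p=d$, and let $\varepsilon\to0$.

The matrix $A_0$ and its compressions to the $\mathcal U_j$ have the simple eigenvalue 0. Their other eigenvalues lie in $\{1,(1\pm\sqrt5)/2\}$. As $e^TAe=0$ and $Ae=O(\varepsilon)$, induction gives $\vartheta_j=O(\varepsilon^2)$. Likewise $A$ has a simple eigenvalue $\lambda=O(\varepsilon^2)$ with $\kappa\le3$, and

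$$x=e-\varepsilon\Big(f+\beta\sum_i(a_i-b_i)\Big)+O(\varepsilon^2). \tag{14}$$

Suppose that the search subspace is $\mathcal U_j$ with $j\le k$, and let $Q$ project onto $\mathcal U_j^\perp$. The selected Ritz value is $\vartheta_j$. Its Ritz vector is orthogonal to $a_j,\dots,a_k$, since these are Ritz vectors with value 1. For $i<j$ we have $QAa_i=0$ and $QAb_i=\varepsilon i\,Qw$. Also $QAe=\varepsilon Qw$. So the residual is a multiple of $Qw$. It is non-zero because $x\notin\mathcal U_j$.

The matrix of (3) has the diagonal entry $1+O(\varepsilon^2)$ at $f$. The Schur complement of this entry is $\varepsilon\beta(\min(i,l))_{i,l\ge j}+O(\varepsilon^2)$, which is positive definite. So (3) has a unique solution. Since $Q(A-\vartheta_jI)b_j=\varepsilon j\,Qw$, this solution is a multiple of $b_j$, and the next search subspace is $\mathcal U_{j+1}$. By (14),

$$s_d=\varepsilon(1+k\beta^2)^{1/2}+O(\varepsilon^2),\qquad s_{2d-1}=\varepsilon+O(\varepsilon^2).$$

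For JD we have $(\theta_d,u_d)=(0,e)$, and the operator in (2) has a bounded inverse. With the shift $\lambda$ in place of 0, equation (2) would give the exact correction, which is $O(\varepsilon)$. As $\lambda=O(\varepsilon^2)$, the solution of (2) differs from it by $O(\varepsilon^3)$. Hence $s_{d+1}=O(\varepsilon^3)$.

"(b)": Define $F'=(f_{ij})_{2\le i,j\le n}$ by $f_{ij}=2^{j-i}$ if $i-j$ is even and non-negative, $f_{i,i+1}=16/63$, and zeros elsewhere. Then change $f_{nn}$ to $64/63$. We have

$$\|F'-I\|\le\tfrac13+\tfrac{16}{63}+\tfrac1{63}<\tfrac23,$$

so all principal submatrices are non-singular. Let $y_i\equiv16^{-i}$. Summation of a geometric series gives $(F'y)_i=2^{-i}/63$ for even $i$, and $(F'y)_i=2^{-i}/504$ for odd $i$. Put

$$F\equiv\begin{pmatrix}0&0\\-\varepsilon F'y&F'\end{pmatrix},\qquad A\equiv I-F .$$

Then $\lambda=1$, and $x$ is a multiple of $(1,\varepsilon y^T)^T$. For small $\varepsilon$ we have $\|C\|\le2/3$ and $\|F\|\le5/3$. Hence $\lambda\notin W(C)$ and $\kappa\le5$.

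Apart from the zero first entry, $\mathcal Y$ consists of all vectors whose $i$th entry is $2^{-i}$ times a number that depends only on the parity of $i$. So Lemma 2 applies and $\mathcal V_m=\mathcal E_m$. The bound for $s_m$ follows from the form of $x$. □

## 6 Conclusions

The restricted correction equation makes the search subspace grow, but it need not make it better. For non-Hermitian matrices, the equivalence of exact JD and exact JDV does not extend beyond Krylov subspaces even in a weak form. With one extra starting vector, or one slightly inexact solve, JD may need one step where JDV needs almost $n$. Neither normality of the matrix nor dominance of the eigenvalue rules out this gap.

If the eigenvalue is not an interior point of the numerical range of the deflated matrix, exact JDV is locally reliable as long as the selected Ritz values stay near the eigenvalue. For matrices with $\kappa$ below any fixed bound of at least 5, the worst case number of steps to gain $\ell$ bits is then of order $p+\ell$. We have not determined the best power of $\kappa$ in this count, and our results do not cover restarts or inexact solves in every step.
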